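# HOW LARGE CAN THE BILINEAR OPERATOR THAT REPLACES THE SECOND DERIVATIVE IN THE SUPER-HALLEY METHOD BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Hernández and Salanova replaced the second derivative in the super-Halley method by a bilinear operator. We study their iteration in Banach spaces, assuming that the first derivative is Lipschitz continuous on a suitable ball and that Kantorovich's parameter satisfies $h<1/2$. When the bilinear operator may change from step to step, we find the exact bound on its norm that guarantees convergence, with error bounds that are attained in $\ell^1$. For a fixed bilinear operator the same bound is sufficient, and it is asymptotically optimal as $h\to0$ and as $h\to1/2$. In the second limit it decays like $1/\log^2(1-2h)$, whereas the known bound is proportional to $1-2h$. A second sharp theorem covers bilinear operators that approximate the second derivative.

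*AMS subject classification:* 47J25, 65J15.

*Key words:* Nonlinear equations, Banach space, super-Halley method, Newton–Kantorovich assumptions, majorizing sequences, optimal error bounds.

## 1 Introduction.

Let $F$ be a Fréchet differentiable operator from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$. To approximate a solution of

$$F(x)=0, \tag{1.1}$$

Hernández and Salanova [8] proposed the super-Halley method with a fixed bilinear operator $A$ in place of $F''$. Normalize by $F'(x_0)^{-1}$, where $x_0$ is the starting point. Let $K$ be a Lipschitz constant of $F'$, let $\eta$ and $\beta$ bound $F(x_0)$ and $A$, and put $h=K\eta$. Their main theorem gives convergence, provided that $\Omega$ contains a certain ball, when

$$\beta\eta<\tfrac18(1-2h). \tag{1.2}$$

Our aim is to find how large $\beta$ can really be. For $0<h<1/2$, and with a ball no larger than theirs, we prove convergence when $\beta\eta<g^*(h)$. The threshold $g^*(h)$ is given by a scalar recurrence, and

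$$g^*(h)>\max\left\{\frac23(1-2h),\ \frac{\pi^2}{(\Lambda+8)^2}\right\},\qquad \Lambda=\log_2\frac1{1-2h}. \tag{1.3}$$

The result allows $A$ to change at every step. In that class, taken over all Banach spaces, the condition is necessary and the error bounds are attained.

For a fixed $A$ we show that the constants $2/3$ and $\pi^2$ in (1.3) cannot be increased. We do not determine the exact threshold for a fixed $A$ at each $h$, but we enclose it between $g^*(h)$ and a second threshold $\hat g(h)$. The ratio of the two tends to $1$ at both ends of $(0,1/2)$.

Section 2 contains these results and a theorem that takes into account how well $A$ approximates $F''$. Section 3 gives numerical values and applications.

## 2 The iterative method and its convergence.

For a bounded bilinear operator $A:X\times X\to Y$, we write $Au$ for the linear operator $A(u,\cdot)$. Given such operators $A_n$, consider

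$$x_{n+1}=x_n-\Big[I+\tfrac12L_n(I-L_n)^{-1}\Big]\Gamma_nF(x_n),\qquad n\ge0, \tag{2.1}$$

where $\Gamma_n=F'(x_n)^{-1}$ and $L_n=\Gamma_nA_n\Gamma_nF(x_n)$. Equivalently, $x_{n+1}=x_n+c_n+d_n$, where

$$F'(x_n)c_n=-F(x_n),\qquad [F'(x_n)+A_nc_n]\,d_n=-\tfrac12A_n(c_n,c_n). \tag{2.2}$$

The choice $A_n=A$ is the method of [8], and $A_n=F''(x_n)$ is the super-Halley method [7].

Ezquerro [3] had used a fixed bilinear operator in Chebyshev's method. Other work on the super-Halley method replaces $F''$ by a further evaluation of $F'$ [4], or weakens the continuity required of $F''$ [1, 12]. We know of no weakening of (1.2) under the hypotheses of [8]. For inexact Newton steps, the tolerance obtained by Ferreira and Svaiter [5] is also of order $1-2h$.

The proof in [8] bounds $\|x_n-x_0\|$ by the sum of the step lengths. We estimate instead the distance from $x_n$ to the Newton iterate of the same index. Comparisons of this kind are classical in the analysis of rounding errors; see Lancaster [10].

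We denote open and closed balls by $B(x,r)$ and $\overline{B(x,r)}$. Our conditions, with $\eta,K>0$ and $\beta\ge0$, are the following.

(I) $\Gamma_0=F'(x_0)^{-1}\in\mathcal L(Y,X)$ exists at $x_0\in\Omega$, and $\|\Gamma_0F(x_0)\|\le\eta$.

(II) $\|\Gamma_0(F'(x)-F'(y))\|\le K\|x-y\|$ for $x,y\in\Omega$.

(III) $\|\Gamma_0A_n\|\le\beta$ for $n\ge0$.

We put $h=K\eta$, $g=\beta\eta$ and $\gamma=\beta/K=g/h$. In Sections 2.1–2.3 we assume $h<1/2$.

### 2.1 A study of the scalar sequences.

Let $r_1<r_2$ be the roots of $\frac K2t^2-t+\eta$, and let $\tau_n\uparrow r_1$ be the Newton sequence of this polynomial with $\tau_0=0$. Put

$$s_n=\tau_{n+1}-\tau_n,\qquad \mu_n=1-K\tau_n,\qquad h_n=Ks_n/\mu_n .$$

Then $\sqrt{1-2h}<\mu_n\le1$, and we have the standard relations

$$\mu_{n+1}s_{n+1}=\frac K2s_n^2,\qquad \mu_{n+1}=(1-h_n)\mu_n,\qquad h_{n+1}=\frac{h_n^2}{2(1-h_n)^2}<h_n. \tag{2.3}$$

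If $\tanh\phi=\sqrt{1-2h}=2^{-\Lambda/2}$, induction gives

$$h_n=\frac1{1+\cosh(2^{n+1}\phi)}. \tag{2.4}$$

Starting from $\varepsilon_0=0$, define

$$m_n=\mu_n-K\varepsilon_n,\qquad k_n=\frac{K\varepsilon_n(s_n+\varepsilon_n/2)}{m_n},\qquad u_n=\varepsilon_n+s_n+k_n, \tag{2.5}$$

$$\varepsilon_{n+1}=k_n+\frac{\beta u_n^2}{2(m_n-\beta u_n)}. \tag{2.6}$$

Here and below, a step is *defined* only if its denominators are positive. In terms of $\xi_n=K\varepsilon_n/\mu_n$, the recurrence reads $\xi_{n+1}=\Phi(\xi_n,h_n)$, where

$$\Phi(\xi,a)=\frac1{1-a}\left[k+\frac{\gamma u^2}{2(1-\xi-\gamma u)}\right],\qquad k=\frac{\xi(a+\xi/2)}{1-\xi},\qquad u=a+\xi+k. \tag{2.7}$$

So $\{\xi_n\}$ depends only on $(h,g)$. We call $(h,g)$ *admissible* if all steps are defined and $\varepsilon_n\to0$.

**Lemma 2.1.**

(i) *The pair $(h,g)$ is admissible if and only if there are $N\ge0$ and $\bar\xi>0$ such that $\xi_N$ and $\Phi(\bar\xi,h_N)$ are defined and*

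$$\xi_N\le\bar\xi,\qquad \Phi(\bar\xi,h_N)<\bar\xi .$$

*In that case $\xi_{N+j}\le\theta^{2^j-1}\bar\xi$ for $j\ge0$, where $\theta=\max\{\Phi(\bar\xi,h_N)/\bar\xi,\ h_{N+1}/h_N\}<1$.*

(ii) *There is $g^*(h)\in(0,2/3]$ such that $(h,g)$ is admissible exactly when $0\le g<g^*(h)$. For $g=g^*(h)$, all steps are defined and $\varepsilon_n\not\to0$.*

**Proof.** The function $\Phi$ is nondecreasing in $\xi$, $a$ and $\gamma$, and it remains defined when they are decreased. Moreover,

$$\Phi(\lambda\xi,\lambda a)\le\lambda^2\Phi(\xi,a),\qquad 0\le\lambda\le1,$$

and the map $h_n\mapsto h_{n+1}$ has the same two properties. Under the conditions in (i), induction therefore gives $\xi_{N+j}\le\lambda_j\bar\xi$ and $h_{N+j}\le\lambda_jh_N$, with $\lambda_0=1$ and $\lambda_{j+1}=\theta\lambda_j^2$. This is the stated bound.

Conversely, suppose $\xi_n\to0$. Choose $\bar\xi$ so small that $\Phi(\bar\xi,\bar\xi)<\bar\xi$, and then $N$ with $\xi_N,h_N<\bar\xi$. This proves (i).

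The converse involves finitely many strict inequalities, so the set of admissible $g$ is open in $[0,\infty)$. It contains $0$, and it is an interval by monotonicity. It does not contain $2/3$: for that value $\varepsilon_1=\eta$, and $\varepsilon_n\ge\eta$ implies $\varepsilon_{n+1}\ge\beta\eta^2/(2(1-\beta\eta))=\eta$ whenever the step is defined. Hence the set has the form $[0,g^*(h))$.

Finally, fix $K$ and $\eta$ and let $g\uparrow g^*(h)$. Since $\varepsilon_{n+1}<1/K$, (2.6) gives

$$m_n\ge m_n-\beta u_n\ge\tfrac12K\beta s_n^2 .$$

By induction on $n$, every denominator has a positive limit. So all steps are defined at $g^*(h)$. As this value is not admissible, $\varepsilon_n\not\to0$. □

A second recurrence will describe an example with a fixed bilinear operator. Let $\hat\varepsilon_0=\rho_0=0$. Compute $m_n,k_n,u_n$ from (2.5) with $\hat\varepsilon_n$ in place of $\varepsilon_n$, and set

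$$q_n=u_n^2-k_n^2-\hat\varepsilon_n^2+\rho_n^2,\qquad \rho_{n+1}=\frac{\beta q_n}{2\,(m_n-\beta(\hat\varepsilon_n+s_n))},\qquad \hat\varepsilon_{n+1}=k_n+\rho_{n+1}. \tag{2.8}$$

Again $\hat\xi_n=K\hat\varepsilon_n/\mu_n$ depends only on $(h,g)$. Let $\hat g(h)$ be the infimum of the values of $g$ for which some step of (2.8) is undefined or $\hat\varepsilon_n\not\to0$.

**Lemma 2.2.** *We have $g^*(h)\le\hat g(h)\le2/3$. For $g=\hat g(h)$, all steps of (2.8) are defined and $\hat\varepsilon_n\not\to0$.*

**Proof.** By induction, $0\le\rho_n\le\hat\varepsilon_n$ and $s_n^2+\rho_n^2\le q_n\le u_n^2$. Thus, whenever $\Phi(\hat\xi_n,h_n)$ is defined, so is $\hat\xi_{n+1}$, and $\hat\xi_{n+1}\le\Phi(\hat\xi_n,h_n)$. This gives $g^*\le\hat g$. As in Lemma 2.1, it also shows that the set of $g$ for which (2.8) is defined and tends to zero is open. Hence $\hat g$ is not in that set.

For $g=2/3$, the inequality $q_n\ge\rho_n^2$ and the value $\rho_1=\eta$ give $\rho_n\ge\eta$ for $n\ge1$. So $\hat g\le2/3$. For $g<\hat g$, the inequalities $q_n\ge s_n^2$ and $\rho_{n+1}<1/K$ give $m_n-\beta(\hat\varepsilon_n+s_n)\ge K\beta s_n^2/2$. All steps therefore remain defined in the limit $g\uparrow\hat g$. □

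We now estimate the two thresholds. The tangent substitution used below is the usual one for slow passage near a parabolic fixed point; compare [11].

**Theorem 2.3.** *Let $0<h<1/2$ and $\Lambda=-\log_2(1-2h)$. Then:*

(a) $g^*(h)>\frac23(1-2h)$. *In particular, $g^*(h)$ and $\hat g(h)$ tend to $2/3$ as $h\to0$.*

(b) $g^*(h)>\pi^2/(\Lambda+8)^2$.

(c) *$\Lambda^2g^*(h)$ and $\Lambda^2\hat g(h)$ tend to $\pi^2$ as $h\to1/2$.*

**Proof.** The bound in (b) divided by the bound in (a) equals $\frac32\pi^22^\Lambda(\Lambda+8)^{-2}$. This quotient increases with $\Lambda$. It is less than $1$ at $\Lambda=3$ and greater than $1$ at $\Lambda=\log_211$. It is therefore enough to prove (a) for $h\le5/11$ and (b) for $\Lambda\ge3$.

(a) Let $\omega=h/(1-h)\le5/6$, and take

$$g=\frac23(1-2h)=\frac{2(1-\omega)}{3(1+\omega)},\qquad \bar\xi=\frac32\omega g=h(1-\omega).$$

Then $\xi_1=\omega g/(2(1-g))\le\bar\xi$ and $h_1=\omega^2/2$. At $(\xi,a)=(\bar\xi,h_1)$, the quantities in (2.7) are

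$$k=\frac{\omega\bar\xi}2,\qquad u=h,\qquad 1-\bar\xi-\gamma u=\frac{1+2\omega+3\omega^2}{3(1+\omega)}.$$

So $\Phi(\bar\xi,h_1)<\bar\xi$ is equivalent to $2<(2-\omega-\omega^2)(1+2\omega+3\omega^2)$, that is, to

$$3+3\omega-5\omega^2-3\omega^3>0 .$$

The left side is concave on $[0,5/6]$ and positive at both ends. Lemma 2.1 applies.

(b) Take $g=\sigma^2$ with $\sigma=\pi/(\Lambda+8)$. Then $g<1/12$, $h\ge7/16$ and $\gamma\le16g/7<1/5$. Put $y_n=\xi_n/h$ and $Y_n=y_n+2g$.

Suppose that $Y_n\le1/2$, and write $y=y_n$, $Y=Y_n$. Since $h_n\le h<1/2$, we have in (2.7)

$$u\le\frac{h_n+\xi_n}{1-\xi_n}\le hw,\qquad w=\frac{1+y}{1-y/2}\le2 .$$

The next step is therefore defined, and

$$y_{n+1}\le y+\frac{y^2}{1-y/2}+\frac{gw^2}{1-y/2-2g}.$$

For $y\le1/2$ we have

$$\frac{1-Y}{1-y/2-2g}\le\frac{1-y}{1-y/2}\le1-\frac y2,\qquad (1+y)^2\le(1+4y)\Big(1-\frac y2\Big).$$

Consequently,

$$Y_{n+1}\le Y+\frac{y^2+g(1+4y)}{1-Y}\le\frac{Y+\sigma^2}{1-Y}.$$

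The last expression increases with $Y$ and equals $\sigma\tan(\alpha+\arctan\sigma)$ when $Y=\sigma\tan\alpha$. Let $N=\lfloor\Lambda/2\rfloor$, so that $(N+4)\sigma\le\pi/2$. Since $Y_0=2\sigma^2\le\sigma\tan2\sigma$, induction gives

$$Y_n\le\sigma\tan((n+2)\sigma)\le\sigma\cot2\sigma<\tfrac12,\qquad 0\le n\le N .$$

In particular, $\xi_N\le\frac14-g$.

Next, $\phi\ge2^{-\Lambda/2}$ gives $2^{N+1}\phi>1$. By (2.4) and (2.3),

$$h_N<\tfrac25,\qquad h_{N+1}<\tfrac29,\qquad h_{N+2}<\tfrac2{49}.$$

At $(\xi,a)=(\frac14-g,\frac25)$ we have $k\le0.175-0.7g$, $u\le0.825$ and $1-\xi-\gamma u>2/3$. Hence

$$\xi_{N+1}\le\tfrac53(0.175-0.7g+1.17g)<0.36 .$$

For $\gamma=1/5$, direct evaluation gives $\Phi(0.36,\frac29)<0.47$ and $\Phi(0.47,\frac2{49})<0.42$. So Lemma 2.1 applies at the index $N+2$ with $\bar\xi=0.47$.

(c) By (b) and Lemma 2.2, it suffices to prove $\limsup\Lambda^2\hat g(h)\le\pi^2$. Take $g=\hat g(h)$, so that (2.8) is defined for all $n$. Put $y_n=2\hat\xi_n<2$ and $\omega_n=h_n/(1-h_n)=1/\cosh(2^{n+1}\phi)$. We use $\rho_{n+1}\ge\beta s_n^2/(2\mu_n)$, $\gamma\ge2g$ and

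$$\frac{\xi(h_n+\xi/2)}{1-\xi}\ge h_n\,\frac{\xi(1+\xi)}{1-\xi}\ge h_n(\xi+2\xi^2)$$

to obtain

$$y_{n+1}\ge\omega_n\,(y_n+y_n^2+2h_ng).$$

Fix $\delta\in(0,1)$, put $\lambda=e^{-2\delta}$, and let $N$ be the largest integer with $2^N\phi\le\delta$. As $h\to1/2$, we have $N=\Lambda/2+O(1)$. Since $\cosh t\le e^t$ for $t\ge0$, we have $2h_n\ge\lambda$ for $n<N$, and $W_n=\omega_0\cdots\omega_{n-1}\in[\lambda,1]$ for $n\le N$. Thus $V_n=\lambda y_n/W_n$ satisfies

$$V_{n+1}\ge V_n+V_n^2+\sigma^2\quad(n<N),\qquad V_N<2,$$

where now $\sigma=\lambda\sqrt g$.

Let $v_0=0$ and $v_{n+1}=v_n+v_n^2+\sigma^2$. Then $v_N\le V_N<2$, so at most $2/\delta^2$ indices $n<N$ have $v_n>\delta$. Also,

$$\arctan\frac{v_{n+1}}\sigma-\arctan\frac{v_n}\sigma=\arctan\frac\sigma{1+v_n}.$$

Summing over $n<N$ gives

$$\Big(N-\frac2{\delta^2}\Big)\arctan\frac\sigma{1+\delta}\le\frac\pi2 .$$

Hence $\limsup\Lambda\sqrt{\hat g(h)}\le\pi(1+\delta)e^{2\delta}$. Let $\delta\to0$. □

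### 2.2 A semilocal convergence result.

We use the Newton–Kantorovich theorem in its affine invariant form [2, 6, 9]. Suppose that (I) and (II) hold, $h<1/2$ and $\overline{B(x_0,r_1)}\subseteq\Omega$. Then the Newton iterates $z_n$ of $F$, with $z_0=x_0$, are well defined and satisfy $\|z_{n+1}-z_n\|\le s_n$. They converge to a solution $x^*$ of (1.1), which is the only one in $B(x_0,r_2)\cap\Omega$, and

$$\|x^*-z_n\|\le r_1-\tau_n=\frac{(r_2-r_1)\vartheta^{2^n}}{1-\vartheta^{2^n}},\qquad \vartheta=\frac{r_1}{r_2}.$$

For an admissible pair, put $R=\sup_n(\tau_n+\varepsilon_n)$. Each term is less than $1/K$ and the terms tend to $r_1$, so $r_1\le R<1/K$.

**Theorem 2.4.** *Assume (I)–(III), $h<1/2$, $\beta\eta<g^*(h)$ and $\overline{B(x_0,R)}\subseteq\Omega$. Then:*

(i) *The iterates (2.1) are well defined, lie in $\overline{B(x_0,R)}$, and converge to a solution $x^*\in\overline{B(x_0,r_1)}$ of (1.1). This solution is unique in $B(x_0,r_2)\cap\Omega$.*

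(ii) *The convergence has $R$-order at least two, and for $n\ge0$*

$$\begin{gathered}\|x_n-x_0\|\le\tau_n+\varepsilon_n,\qquad \|x_{n+1}-x_n\|\le\varepsilon_n+s_n+\varepsilon_{n+1},\\ \|x^*-x_n\|\le r_1-\tau_n+\varepsilon_n.\end{gathered} \tag{2.9}$$

*For $h<1/2$, the condition $\beta\eta<g^*(h)$ holds in particular if*

$$\Big(K+\frac34\beta\Big)\eta\le\frac12\qquad\text{or}\qquad \beta\eta\le\frac{\pi^2}{(\Lambda+8)^2}. \tag{2.10}$$

**Proof.** Replacing $F$ and $A_n$ by $\Gamma_0F$ and $\Gamma_0A_n$ does not change the iterates. We may therefore suppose that $Y=X$ and $F'(x_0)=I$. We prove by induction that $x_n$ is defined and

$$\|x_n-z_n\|\le\varepsilon_n .$$

This is clear for $n=0$. If it holds for $n$, then $\|x_n-x_0\|\le\tau_n+\varepsilon_n\le R$. So $x_n\in\Omega$ and $\|F'(x_n)-I\|\le1-m_n$. By the Banach lemma, $\Gamma_n$ exists and $\|\Gamma_n\|\le1/m_n$.

Let $p=x_n-z_n$. From $F(z_n)+F'(z_n)(z_{n+1}-z_n)=0$ and the first equation in (2.2), we get

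$$\begin{aligned}F'(x_n)(z_{n+1}-x_n-c_n)={}&[F(x_n)-F(z_n)-F'(x_n)p]\\&+[F'(x_n)-F'(z_n)](z_{n+1}-z_n).\end{aligned} \tag{2.11}$$

By (II), the two terms on the right have norms at most $K\varepsilon_n^2/2$ and $K\varepsilon_ns_n$. Therefore

$$\|x_n+c_n-z_{n+1}\|\le k_n,\qquad \|c_n\|\le\varepsilon_n+s_n+k_n=u_n .$$

It follows that $\|F'(x_n)+A_nc_n-I\|\le1-(m_n-\beta u_n)<1$. So the second operator in (2.2) is invertible, and

$$\|d_n\|\le\frac{\beta u_n^2}{2(m_n-\beta u_n)}.$$

Thus $\|x_{n+1}-z_{n+1}\|\le k_n+\|d_n\|\le\varepsilon_{n+1}$, which completes the induction.

Now (i) and (2.9) follow from the Newton–Kantorovich theorem and the triangle inequality. The order of convergence follows from Lemma 2.1(i), and (2.10) from Theorem 2.3. □

### 2.3 Optimality of the result.

**Theorem 2.5.** *Let $K,\eta>0$ with $h=K\eta<1/2$. There is a quadratic operator $F:\ell^1\to\ell^1$ that satisfies (I) and (II) at $x_0=0$, with $F'(0)=I$, and has the following properties.*

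(i) *If $0\le\beta\eta\le g^*(h)$, there are symmetric bilinear operators $A_n$ satisfying (III) for which (2.1) is well defined. For $\beta\eta<g^*(h)$, equality holds throughout (2.9) for every $n$. For $\beta\eta=g^*(h)$, the iterates do not converge.*

(ii) *There is a fixed symmetric bilinear operator $A$ with $\|A\|\eta\le\hat g(h)$ for which (2.1) breaks down or does not converge.*

**Proof.** Label the unit vectors of the real space $\ell^1$ as $\mathbf e_n,\mathbf v_n,\mathbf w_n$, $n\ge0$, and let $E_n=\{\mathbf v_n,\mathbf w_n\}$. The norm of a bilinear operator on $\ell^1$ is the supremum of the norms of its values on pairs of unit vectors.

Define a symmetric bilinear operator $Q$ as follows. For $n\ge0$, $0\le j<n$, $a,a'\in E_n$ and $b\in E_{n+1}$, put

$$\begin{aligned}&Q(\mathbf e_j,\mathbf e_n)=\mathbf e_n,&&Q(\mathbf e_j,b)=b,&&Q(\mathbf e_n,a)=\mathbf v_{n+1},\\&Q(\mathbf e_n,\mathbf e_n)=\mathbf e_{n+1},&&Q(a,b)=b,&&Q(a,a')=-\mathbf v_{n+1}.\end{aligned}$$

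On all remaining pairs put $Q=0$. No pair receives two values, and $\|Q\|=1$. The operator

$$F(x)=x-\eta\mathbf e_0-\frac K2Q(x,x)$$

satisfies (I) and (II).

Let $z_n=\sum_{j<n}s_j\mathbf e_j$. Then $F'(z_n)\mathbf e_n=\mu_n\mathbf e_n$. By induction and (2.3), $F(z_n)=-\mu_ns_n\mathbf e_n$. So the $z_n$ are the Newton iterates, and $x^*=\sum_js_j\mathbf e_j$.

Suppose that $x_n=z_n+p$, where $p$ is a nonnegative combination of $\mathbf v_n$ and $\mathbf w_n$. Compute $m_n,k_n,u_n$ from (2.5) with $\|p\|$ in place of $\varepsilon_n$, and suppose that $m_n>0$. Since $K\|x_n\|=1-m_n$, the operator $F'(x_n)$ is invertible. The definition of $Q$ gives

$$F'(x_n)b=m_nb,\qquad b\in E_{n+1}.$$

The right side of (2.11) equals

$$\frac K2Q(p,p)-Ks_nQ(p,\mathbf e_n)=-K\|p\|\Big(s_n+\frac{\|p\|}2\Big)\mathbf v_{n+1}.$$

Therefore

$$c_n=-p+s_n\mathbf e_n+k_n\mathbf v_{n+1}. \tag{2.12}$$

(i) Let $\psi_n$ be the linear functional that equals $-1$ on $E_n$, equals $1$ on $\mathbf e_n$ and on $E_{n+1}$, and vanishes on the other unit vectors. Put

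$$A_n(x,x')=-\beta\,\psi_n(x)\psi_n(x')\,\mathbf w_{n+1}.$$

Suppose that $\|p\|=\varepsilon_n$. By (2.12), $\psi_n(c_n)=\|c_n\|=u_n$. The operator $F'(x_n)+A_nc_n$ is invertible by the Banach lemma, and

$$[F'(x_n)+A_nc_n]\mathbf w_{n+1}=(m_n-\beta u_n)\mathbf w_{n+1},\qquad -\tfrac12A_n(c_n,c_n)=\tfrac12\beta u_n^2\,\mathbf w_{n+1}.$$

Hence

$$x_{n+1}=z_{n+1}+k_n\mathbf v_{n+1}+(\varepsilon_{n+1}-k_n)\mathbf w_{n+1},$$

and by induction this holds for every $n$. Adding the absolute values of the coordinates gives equality in (2.9). For $\beta\eta=g^*(h)$, we have $\|x_{n+1}-x_n\|\ge\varepsilon_{n+1}\not\to0$ by Lemma 2.1.

(ii) Take $\beta=\hat g(h)/\eta$, define $A_n$ as in (i), and let $S_n=E_n\cup\{\mathbf e_n\}\cup E_{n+1}$. We merge the $A_n$ into one operator $A$ by the following rules.

- $A(a,a')=A_n(a,a')$ if $a,a'\in S_n$ are not both in $E_n$ and not both in $E_{n+1}$.
- $A(\mathbf w_n,\mathbf w_n)=-\beta\mathbf w_{n+1}$.
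- $A=0$ on all other pairs of unit vectors.

Two different sets $S_n$ meet only when they are consecutive, and $S_n\cap S_{n+1}=E_{n+1}$. So $A$ is well defined and symmetric, and $\|A\|=\beta$.

Suppose that $p=(\hat\varepsilon_n-\rho_n)\mathbf v_n+\rho_n\mathbf w_n$, as is the case for $n=0$. From (2.12),

$$A(c_n,c_n)=-\beta q_n\mathbf w_{n+1},\qquad A(c_n,\mathbf w_{n+1})=-\beta(\hat\varepsilon_n+s_n)\mathbf w_{n+1}.$$

If $F'(x_n)+Ac_n$ is not invertible, the iteration breaks down. Otherwise (2.2) and (2.8) give $d_n=\rho_{n+1}\mathbf w_{n+1}$, so that

$$x_{n+1}=z_{n+1}+(\hat\varepsilon_{n+1}-\rho_{n+1})\mathbf v_{n+1}+\rho_{n+1}\mathbf w_{n+1}.$$

If there is no breakdown, then $\|x_{n+1}-x_n\|\ge\hat\varepsilon_{n+1}\not\to0$ by Lemma 2.2. □

**Remark 2.1.** Condition (III) is an upper bound, so these examples also serve for every larger $\beta$. Thus $\beta\eta<g^*(h)$ is necessary and sufficient for convergence to be guaranteed in all Banach spaces and for all sequences $A_n$. For a fixed $A$, the corresponding threshold lies in $[g^*(h),\hat g(h)]$. Three consequences follow from Theorem 2.3, all valid for a fixed $A$.

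- The factor $3/4$ in (2.10), which replaces the factor $4$ implicit in (1.2), cannot be lowered. To see this, let $h\to0$ and use $\hat g\le2/3$.
- The constant $\pi^2$ in (2.10) cannot be raised.
- For $h=1/2$, no $\beta>0$ guarantees convergence. To see this, apply Theorem 2.5(ii) with a slightly smaller $K$.

We make no claim of optimality in a prescribed space, such as a Hilbert space.

### 2.4 Bilinear operators that approximate the second derivative.

In Theorem 2.5(i), the error exceeds the Kantorovich bound for Newton's method by $\varepsilon_n$. So conditions (I)–(III) alone cannot show that (2.1) is faster than Newton's method. For that purpose we replace (II) by

(II′) $\|\Gamma_0[F'(x)-F'(y)-A_n(x-y)]\|\le M\|x-y\|$ for $x,y\in\Omega$ and $n\ge0$.

This holds, for instance, if $F$ is twice differentiable and $\|\Gamma_0(F''(x)-A_n)\|\le M$ on $\Omega$. It always follows from (II) and (III) with $M=K+\beta$. The next proof uses the majorant principle, as in [3, 8]. The case $M=0$ contains the known fact that, for a quadratic polynomial, one super-Halley step equals two Newton steps [7].

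**Theorem 2.6.** *Assume (I), (II′), (III) and $0<(M+\beta)\eta\le1/2$. Let $t^*$ be the smallest root of*

$$P(t)=\frac{M+\beta}2t^2-t+\eta ,$$

*and suppose that $\overline{B(x_0,t^*)}\subseteq\Omega$. Let $\{t_n\}$ be obtained by applying (2.1) to $P$, with $t_0=0$ and $A_n=\beta$. Then:*

(i) *$t_n$ lies between the Newton iterates of $P$ of indices $n$ and $2n$. If $(M+\beta)\eta<1/2$, then*

$$\frac{t^*-t_{n+1}}{(t^*-t_n)^2}\longrightarrow\frac M{2\sqrt{1-2(M+\beta)\eta}}.$$

(ii) *The iterates (2.1) are well defined and converge to a solution $x^*$ of (1.1), with*

$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n,\qquad \|x^*-x_n\|\le t^*-t_n .$$

*The real example $F=P$, $A_n=\beta$ attains these bounds, and it has no solution when $(M+\beta)\eta>1/2$.*

**Proof.** By (2.2), $t_{n+1}=t_n+\bar c_n+\bar d_n$, where

$$\bar c_n=-\frac{P(t_n)}{P'(t_n)},\qquad \bar d_n=\frac{\beta\bar c_n^2}{2(-P'(t_n)-\beta\bar c_n)}.$$

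If $t_n<t^*$, then $t_n+\bar c_n<t^*$. Moreover,

$$\tfrac12\beta\bar c_n^2\le P(t_n+\bar c_n),\qquad -P'(t_n)-\beta\bar c_n\ge-P'(t_n+\bar c_n)>0 .$$

So $\bar d_n$ lies between $0$ and the Newton step from $t_n+\bar c_n$. The Newton map of $P$ is increasing on $[0,t^*)$, and the first assertion of (i) follows. In particular, $t_n\uparrow t^*$.

Normalize again so that $F'(x_0)=I$. By (II′) and (III), $F'$ has Lipschitz constant $M+\beta$. Put $y_n=x_n+c_n$. Then (2.2) gives

$$\begin{aligned}F(x_{n+1})={}&\big[F(y_n)-F(x_n)-F'(x_n)c_n-\tfrac12A_n(c_n,c_n)\big]\\&+\big[F'(y_n)-F'(x_n)-A_nc_n\big]d_n+\big[F(x_{n+1})-F(y_n)-F'(y_n)d_n\big].\end{aligned} \tag{2.13}$$

Applied to $P$, this identity reads

$$P(t_{n+1})=\frac M2\bar c_n^2+M\bar c_n\bar d_n+\frac{M+\beta}2\bar d_n^2 .$$

If the root $t^*$ is simple, then $\bar c_n\sim t^*-t_n$, $\bar d_n=O(\bar c_n^2)$ and $-P'(t^*)=\sqrt{1-2(M+\beta)\eta}$. This gives the limit in (i).

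Now suppose that $\|x_n-x_0\|\le t_n$ and $\|F(x_n)\|\le P(t_n)$, as is true for $n=0$. Then $\|F'(x_n)-I\|\le1+P'(t_n)$. The Banach lemma shows in turn that $c_n$ exists with $\|c_n\|\le\bar c_n$, and that $d_n$ exists with $\|d_n\|\le\bar d_n$. So $y_n$ and $x_{n+1}$ lie in $\overline{B(x_0,t_{n+1})}$.

The first bracket in (2.13) equals

$$\int_0^1[F'(x_n+sc_n)-F'(x_n)-sA_nc_n]\,c_n\,ds .$$

The three terms of (2.13) therefore have norms at most $M\bar c_n^2/2$, $M\bar c_n\bar d_n$ and $(M+\beta)\bar d_n^2/2$. Hence $\|F(x_{n+1})\|\le P(t_{n+1})$, and the induction is complete.

It follows that $\{x_n\}$ is a Cauchy sequence, that its limit solves (1.1), and that the bounds in (ii) hold. The last assertion of the theorem is immediate. □

**Remark 2.2.** Theorem 2.4 contains the convergence theorem [8, Theorem 2.4]. In our notation, the majorizing sequence of [8] is $\{t_n\}$ for some $M$ with $K+4\beta\le M+\beta\le1/(2\eta)$. Such an $M$ is valid in (II′). Applying Theorem 2.6 to the example of Theorem 2.5(i), we obtain

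$$\tau_n+\varepsilon_n\le t_n,\qquad \varepsilon_n+s_n+\varepsilon_{n+1}\le t_{n+1}-t_n,\qquad r_1-\tau_n+\varepsilon_n\le t^*-t_n .$$

So $R\le t^*$, and the bounds (2.9) are never worse than those of [8]. The uniqueness radius in [8] is $2/K-t^*$, which is at most $2/K-r_1=r_2$.

## 3 Applications.

Table 3.1 compares the limit (1.2) with the two thresholds. For each lower bound, (2.7) gives $\xi_{N+1}<\xi_N$ for some $N\le5$, so Lemma 2.1 applies. For each upper bound, (2.8) becomes undefined within eight steps.

Table 3.1: Bounds on $\beta\eta$.

| $h$ | Limit in (1.2) | $g^*(h)>$ | $\hat g(h)\le$ |
|---|---|---|---|
| 0.1 | 0.1 | 0.60 | 0.62 |
| 0.25 | 0.0625 | 0.49 | 0.52 |
| 0.35 | 0.0375 | 0.39 | 0.42 |
| 0.45 | 0.0125 | 0.24 | 0.27 |
| 0.49 | 0.0025 | 0.14 | 0.16 |
| 0.499 | 0.00025 | 0.07 | 0.08 |

For instance, $(h,g)=(0.35,0.39)$ gives $\xi_1\approx0.172$, $\xi_2\approx0.263$ and $\xi_3\approx0.217$.

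**Example 3.1.** The motivating system in [8] is

$$G(x,y)=\big(x^3\ln x^2+2y-\tfrac1{16},\ xy-2x\big)=(0,0)$$

on $(-\frac12,\frac32)^2$, with the max-norm and the origin as starting point. Here $\|\Gamma_0\|=1/2$, $\eta=1/32$ and $\|G''\|\le22.3$. We may take $K=11.2$, so that $h=0.35$ and $R<1/K<1/2$.

Condition (1.2), as applied in [8], requires $\|A\|<2.425$. Theorem 2.4 and Table 3.1 allow any operators with $\|A_n\|\le24.9$. These include $A_n=G''(x_n)$. So the super-Halley method itself is covered, although $G''$ is not Lipschitz continuous.

**Example 3.2.** On $C[0,1]$, let

$$F(x)(s)=x(s)-s+\frac s2\int_0^1\cos x(t)\,dt,\qquad x_0(s)=s .$$

As computed in [8], $\|\Gamma_0\|\le1.2706$, and (I) and (II) hold with $\eta=0.4954$ and $K=0.6353$. Increasing $K$, we may take $h=0.35$.

The bound on $\|A\|$ in [8] is about $0.0736$. Theorem 2.4 allows $\|A\|\le0.61$. This includes the natural choice $A=F''(x_0)$, whose norm is at most $1/2$.

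**Example 3.3.** On $\mathbb R^2$ with the max-norm, let

$$F(x,y)=(x^2-2y+1,\ y^2-4x+2),$$

and start at the origin. Then $\eta=1/2$ and $\|\Gamma_0F''\|=1$. So $h=1/2$, and (1.2) fails for every $A$.

Take $A=\theta F''$ with $0\le\theta\le1$. Then (III) and (II′) hold with $\beta=\theta$ and $M=1-\theta$. Theorem 2.6 gives convergence for every such $\theta$, with error bounds that range from those of one Newton step per iteration ($\theta=0$) to those of two ($\theta=1$).
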